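# Nearly Tight Inapproximability of the $k$-Adaptive $\ell$-Most-Vital-Arcs Problem under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *$k$-adaptive $\ell$-most-vital-arcs problem* ($\mathrm{AVA}_{k,\ell}$), an interdictor prepares $k$ policies of $\ell$ arcs each against $m$ possible evaders. On series-parallel graphs, a single evader can be interdicted optimally in polynomial time. The optimal value of $\mathrm{AVA}_{k,\ell}$ can therefore be matched by $K$ policies of $\beta\ell$ arcs each, for any integers with $K\beta\ge m$, by treating the evaders separately. We prove that this is essentially best possible when $\ell$ is part of the input. Under the Exponential Time Hypothesis (ETH), for every $\varepsilon>0$, no polynomial-time algorithm with $K\beta\le m^{1-\varepsilon}$ guarantees any positive fraction of the optimal value. This holds even if $k=1$ and $m\ge n^{1/(\log\log n)^{O(1)}}$, where $n$ is the number of arcs. It follows, again under ETH, that two-stage shortest path with redundant first-stage arcs allowed has no $m^{1-\varepsilon}$-approximation on series-parallel graphs.

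We also isolate the cost of adaptivity. On parallel compositions of chains of extension-parallel graphs, a budget factor $\beta=O(k\log m)$ is achievable in polynomial time, while ETH excludes $\beta=k/4$ even with polynomially many policies in $k$.

**Keywords.** Shortest path interdiction, $k$-adaptability, hardness of approximation, resource augmentation, series-parallel graphs.

## 1 Introduction

The *$\ell$-most-vital-arcs problem* ($\mathrm{MVA}_\ell$) asks for $\ell$ arcs whose removal makes an evader's shortest $s$-$t$ path as long as possible [3]. Wrabetz, Lamperski, and Prokopyev [19] recently introduced a version in which the evader's costs are uncertain and the interdictor prepares several contingency plans.

Let $G=(N,A)$ be a simple directed graph with $n:=|A|$ arcs, source $s$, and sink $t$. Evader $i\in[m]:=\{1,\dots,m\}$ has nonnegative integer arc costs $c^{(i)}$. For $X\subseteq A$, let $Z_i(G\setminus X)$ be this evader's $s$-$t$ distance once $X$ is removed, or $\infty$ if no path remains. Let $A_\ell$ be the family of sets of at most $\ell$ arcs. As in [19], no member of $A_\ell$ may separate $s$ from $t$. The problem is

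$$
\mathrm{OPT}:=\max_{A^{(1)},\dots,A^{(k)}\in A_\ell}\ \min_{i\in[m]}\ \max_{j\in[k]}\ Z_i(G\setminus A^{(j)}). \tag{$\mathrm{AVA}_{k,\ell}$}
$$

The numbers $k$, $\ell$, and $m$ are part of the input. The case $k=1$ is the *robust* problem $\mathrm{RVA}_\ell$.

The question behind [19] is how much harder $\mathrm{AVA}_{k,\ell}$ is than $\mathrm{MVA}_\ell$ when the latter is easy. That paper proves NP-hardness on extension-parallel graphs, and on series-parallel graphs with $\ell=1$. It also gives a greedy algorithm that is exact on extension-parallel graphs with $\ell=1$, and asks whether this algorithm has approximation guarantees on larger classes.

Both reductions in [19] distinguish value $0$ from value $1$. Hence, unless $\mathrm P=\mathrm{NP}$, an efficient algorithm needs additional policies or additional budget before it can have any multiplicative guarantee. We study how much it needs.

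**Definition 1.1.** A *$(K,\beta)$-algorithm* returns at most $K$ arc sets $A^{(j)}$, each of size at most $\beta\ell$, where $K$ and $\beta$ may depend on the instance. The *value* of its output is $\min_i\max_j Z_i(G\setminus A^{(j)})$. The algorithm is *exact* if this value is always at least $\mathrm{OPT}$. It is *weak* if this value is positive whenever $\mathrm{OPT}$ is positive.

Our algorithms are exact, while our lower bounds apply even to weak algorithms.

Recall that *series-parallel* graphs are built from single arcs by series and parallel compositions. Such a graph is *extension-parallel* if each series composition has a single arc as one of its two inputs. We also use an intermediate class, which contains all the graphs in the three theorems of [19].

**Definition 1.2.** A *chain* is a series composition of one or more graphs. A graph is *shallow* if it is a parallel composition of one or more chains of extension-parallel graphs.

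On series-parallel graphs, $\mathrm{MVA}_\ell$ is solvable in polynomial time by dynamic programming; see [4] and Proposition 3.1. (The hardness on these graphs that [19] quotes from [3] involves arc-dependent removal costs.) Solving it for each evader and merging the answers into $K$ groups gives an exact $(K,\lceil m/K\rceil)$-algorithm. This method ignores everything that the evaders have in common. Our main result says that it nevertheless cannot be substantially improved.

- In Section 2.2, we prove that ETH excludes polynomial-time weak $(K,\beta)$-algorithms with $K\beta\le m^{1-\varepsilon}$ on series-parallel graphs, even for $k=1$. This determines the whole trade-off between policies and budget up to a factor $m^\varepsilon$. The excluded factor is also almost polynomial in the size of the graph.
- In Section 2.3, we prove that ETH excludes polynomial-time weak $(k^C,k/4)$-algorithms on shallow graphs, for every constant $C$.
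- In Section 3, we give a polynomial-time exact $(1,O(k\log m))$-algorithm for shallow graphs. On these graphs the robust problem thus needs only a logarithmic budget factor, whereas under ETH the adaptive problem needs a factor of order $k$, up to that logarithm.

For single-level problems with discrete scenarios, the complexity of $k$-adaptability was studied by Buchheim and Kurtz [6]. Min-max shortest path is hard to approximate within $\log^{1-\varepsilon}m$ on series-parallel graphs [14], but has a polylogarithmic approximation there [15]. Our main theorem shows that interdiction behaves very differently.

The closest earlier inapproximability result that we know of is due to Goerigk, Kasperski, and Zieliński [10, Theorem 13]. They prove an $\Omega(\log m)$ bound for robust and stochastic two-stage shortest path on series-parallel graphs, with redundant first-stage arcs allowed. Under ETH, Corollary 2.2 raises this bound to $m^{1-\varepsilon}$, and the exponent is optimal.

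Our reductions use several established ideas: recursive composition of graphs [12, 14], the long code [5], tests on many neighbors of one vertex [8], and reductions of subexponential size [1, 16]. Covering by few consistent classes and amplification by dispersers both come from the hardness of graph coloring [9, 20]. The main new step is Lemma 2.2. It shows that tests that each split off only a fraction $p$ of a group of evaders break the group up almost completely after about $p^{-(1-\varepsilon)}\log m$ rounds. The saving of $p^{\varepsilon}$ over the natural estimate $p^{-1}\log m$ is what keeps the graph subexponential.

Section 2 contains the lower bounds, Section 3 the algorithms, and Section 4 some open questions. All algorithms are deterministic, and all logarithms are binary.

## 2 Hardness of approximating $\mathrm{AVA}_{k,\ell}$

Section 2.1 describes a construction shared by both reductions. We apply it to series-parallel graphs in Section 2.2 and to shallow graphs in Section 2.3. We use ETH through its standard consequence that 3SAT formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [13]. Throughout, $\nu$ is sufficiently large.

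### 2.1 Graphs built from tests

All costs in this section are $0$ or $1$. An arc set $X$ *stops* a set $S$ of evaders if $Z_i(G\setminus X)\ge1$ for all $i\in S$.

A *test* $T$ is a nonempty list of subsets of $[m]$, called its *options*. A *$T$-partition* of $S\subseteq[m]$ is a partition of $S$ into possibly empty parts $S_O\subseteq O$, one for each option $O$ of $T$.

Fix a list $\mathcal T$ of $\tau\ge1$ tests, with repetitions allowed. Set $\varphi_0(\emptyset):=0$ and $\varphi_0(S):=1$ for $S\ne\emptyset$. For $h\ge1$, define

$$
\varphi_h(S):=\frac1\tau\sum_{T\in\mathcal T}\ \min\Big\{\sum_{O\in T}\varphi_{h-1}(S_O)\ :\ (S_O)\text{ is a $T$-partition of }S\Big\}, \tag{1}
$$

where the minimum is $\infty$ if there is no $T$-partition. By induction, $\varphi_h(\emptyset)=0$ and $\varphi_h(S)\ge1$ for nonempty $S$. Equality holds in the latter bound if every test has an option containing $S$.

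We next realize $\varphi_h$ as an interdiction budget. A *link* is a two-arc path with its own middle node. Its second arc has cost $0$ for everyone, and the cost of the link is that of its first arc. Given an integer $\Lambda\ge1$, let $G_0$ be one link of cost $0$. Build $G_h$ from $G_{h-1}$ in three steps.

(i) For each option $O$ of each test, form a *cell* by composing a copy of $G_{h-1}$ in parallel with $\Lambda$ *guard* links. A guard costs $1$ for evaders in $O$ and $0$ for all others.

(ii) For each test, compose its cells in series.

(iii) Compose the resulting $\tau$ chains in parallel.

The graph $G_h$ is simple and series-parallel, and $G_1$ is shallow. For $h\ge1$, every $s$-$t$ cut has at least $\Lambda$ arcs. If each test has at most $d$ options, the number $n_h$ of links satisfies $n_h\le\tau d(n_{h-1}+\Lambda)$. Hence the number of arcs of $G_h$ satisfies

$$
n\le4\Lambda(2\tau d)^h. \tag{2}
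$$

**Lemma 2.1.** *Let $S\subseteq[m]$ and $h\ge0$.*

*(i) If $\varphi_h(S)<\infty$, then some set of at most $\tau^h\varphi_h(S)$ arcs stops $S$ in $G_h$.*

*(ii) If $X$ stops $S$ in $G_h$ and $|X|<\Lambda$, then $|X|\ge\tau^h\varphi_h(S)$.*

*Proof.* Both claims are clear for $h=0$, and we proceed by induction.

For (i), take a minimizing partition for each test in (1). In the cell of option $O$, remove at most $\tau^{h-1}\varphi_{h-1}(S_O)$ arcs that stop $S_O$ in the copy of $G_{h-1}$. Members of $S_O$ also pay $1$ on every guard of this cell. Thus every member of $S$ pays at least $1$ in every chain. At most $\tau^h\varphi_h(S)$ arcs have been removed.

For (ii), fix a test $T$ and an evader $i\in S$. Some cell in the chain of $T$, say that of option $O$, has no remaining path of cost $0$ for $i$. One of its guards survives because $|X|<\Lambda$, so $i\in O$. Moreover, $X$ stops $i$ in this cell's copy of $G_{h-1}$. Assigning each $i$ to such an option gives a $T$-partition of $S$. The copies are arc-disjoint, so the claim follows by applying the induction hypothesis to each and summing. □

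Say that a test *$p$-splits* $S$ if each of its options omits at least $p|S|$ members of $S$.

**Lemma 2.2.** *Let $\varepsilon,\gamma,p\in(0,1)$ satisfy $p^\varepsilon\le1/2$, and put $\theta:=1-\varepsilon$. Suppose that every $S\subseteq[m]$ with $|S|\ge m^\varepsilon$ is $p$-split by at least $\gamma\tau$ tests. If $h\ge 2\log m/(\gamma p^\theta)$, then*

$$
\varphi_h(S)\ge\big(|S|/m^\varepsilon\big)^\theta\qquad\text{for all }S\subseteq[m].
$$

*Proof.* Consider a $T$-partition of a nonempty set $S$, and let $x_O:=|S_O|/|S|$. We always have $\sum_Ox_O^\theta\ge1$. We claim that

$$
\sum_O x_O^\theta\ge1+p^\theta/2\qquad\text{if $T$ $p$-splits $S$.} \tag{3}
$$

Let $x$ be the largest of the $x_O$, so $x\le1-p$. If $x<p$, then $\sum_Ox_O^\theta\ge p^{-\varepsilon}\sum_Ox_O\ge2$. Otherwise $x\in[p,1-p]$, and subadditivity and concavity of the $\theta$-th power give

$$
\sum_Ox_O^\theta\ge x^\theta+(1-x)^\theta\ge p^\theta+(1-p)^\theta\ge p^\theta+1-p .
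$$

Since $p=p^\theta p^\varepsilon\le p^\theta/2$, inequality (3) follows.

Let $z:=\gamma p^\theta/2$ and $\kappa_j:=\min\{m^{-\varepsilon\theta},(1+z)^j/m\}$. We show by induction on $j$ that $\varphi_j(S)\ge\kappa_j|S|^\theta$ for all $S$. This is trivial for $S=\emptyset$. For nonempty $S$, it follows from $\varphi_j(S)\ge1$ if $j=0$ or $|S|<m^\varepsilon$. In the remaining case, (1), (3), and the induction hypothesis give

$$
\varphi_j(S)\ge\kappa_{j-1}(1+z)|S|^\theta\ge\kappa_j|S|^\theta .
$$

Finally, $(1+z)^h\ge2^{zh}\ge m$, so $\kappa_h=m^{-\varepsilon\theta}$. □

Our tests come from the following promise problem.

**Label Cover$(\eta)$:**

**Instance.** A bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each $e\in E$. A labeling $\sigma:U\cup V\to\Sigma$ *satisfies* $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$.

**Question.** Does some labeling satisfy all edges ("yes"), or does every labeling satisfy at most $\eta|E|$ edges ("no")?

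We use two known reductions from 3SAT with $\nu$ clauses to Label Cover$(\eta)$.

- **(LC1)** (Bafna, Minzer, Vyas, and Yun [2].) For each constant $\eta>0$, there is a polynomial-time reduction with $|E|\le\nu\log^{C_0}\nu$, where $C_0$ and $|\Sigma|$ are bounded in terms of $\eta$ alone.
- **(LC2)** (Moshkovitz and Raz [18]; see also [17, Theorem 10].) For any $\eta=\eta(\nu)>0$, there is a reduction to biregular instances with $|U|,|V|,|E|\le\nu^{1+o(1)}\mathrm{poly}(1/\eta)$ and $\log|\Sigma|\le\mathrm{poly}(1/\eta)$. Its running time is polynomial in $\nu$, $1/\eta$, and $|\Sigma|$.

Write $u(e)$ for the endpoint of $e$ in $U$. A *probe at* $v\in V$ is a random pair $(e,x)$, where $e$ is a uniform edge at $v$ and $x$ is a uniform edge at $u(e)$. A *probe pair* is obtained by drawing $v$ with probability proportional to its degree and then drawing two independent probes $(e,x)$ and $(e',x')$ at $v$. Each of the four edges is then uniform on $E$. Probes let us avoid any regularity assumption in (LC1).

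**Lemma 2.3.** *In a "no" instance of Label Cover$(\eta)$, give each $x\in E$ a list $\mathcal L(x)\subseteq\Sigma$ of size at most $\lambda$. Then a probe pair satisfies*

$$
\Pr\big[\pi_e(\mathcal L(x))\cap\pi_{e'}(\mathcal L(x'))\ne\emptyset\big]\le\lambda^2\eta .
$$

*Proof.* Label each $u\in U$ by drawing a uniform edge $x$ at $u$ and then a uniform member of $\mathcal L(x)$. Independently, label each $v\in V$ by drawing a probe $(e',x')$ at $v$ and applying $\pi_{e'}$ to a uniform member of $\mathcal L(x')$. Use an arbitrary label when a list is empty. The expected fraction of satisfied edges is at least $\lambda^{-2}$ times the displayed probability, and it is at most $\eta$. □

### 2.2 Series-parallel graphs

We need a disperser of polylogarithmic size, which can be found by exhaustive search. Its existence is a standard counting argument.

**Lemma 2.4.** *Let $1/\varepsilon$ and $D$ be positive integers, and let $W$ be a nonempty finite set. Put $M:=2^{D/\varepsilon}$ and $\delta:=2^{-1/\varepsilon-2}$. There are maps $w_1,\dots,w_D:[M]\to W$ with the following property. Whenever $W_1,\dots,W_D\subseteq W$ each have size at most $\delta|W|$, fewer than $|W|$ elements $\omega\in[M]$ satisfy $w_j(\omega)\in W_j$ for all $j$.*

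*Proof.* Choose all values $w_j(\omega)$ uniformly and independently. Take a union bound over the sets $W_j$ and the choices of $|W|$ distinct elements of $[M]$. The probability of failure is at most

$$
2^{D|W|}M^{|W|}\delta^{D|W|}=2^{-D|W|}<1. \qquad\square
$$

**Theorem 2.1.** *Assume ETH. For every $\varepsilon>0$, $\mathrm{AVA}_{k,\ell}$ on series-parallel graphs has no polynomial-time weak $(K,\beta)$-algorithm with $K\beta\le m^{1-\varepsilon}$. This holds even if $k=1$, all costs are $0$ or $1$, and $m\ge n^{1/(\log\log n)^C}$ for a constant $C=C(\varepsilon)$.*

*Proof.* It suffices to exclude $K\beta\le m^{1-4\varepsilon}$ when $1/\varepsilon\ge5$ is an integer. Define the constants

$$
\theta:=1-\varepsilon,\qquad\delta:=2^{-1/\varepsilon-2},\qquad\rho:=\frac{\varepsilon\delta}8,\qquad\lambda:=\log\frac2\delta,\qquad\eta:=\frac{\rho^2}{2\lambda^2}.
$$

Given a formula with $\nu$ clauses, apply (LC1) with this $\eta$. After duplicating all edges equally often, we may assume that $\nu\log^{C_0}\nu\le|E|\le2\nu\log^{C_0}\nu$.

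**The evaders.** Let $\mathcal F$ be the set of all functions $\Sigma\to\{0,1\}$, which has constant size. Put

$$
C_1:=\frac{C_0+3}{\varepsilon},\qquad L:=\lceil\log^{C_1}\nu\rceil,\qquad W:=[L]\times\mathcal F,\qquad D:=2\lceil\log|W|\rceil+6 .
$$

Take $M$ and $w_1,\dots,w_D$ from Lemma 2.4. Both $|W|$ and $M$ are polylogarithmic in $\nu$, so exhaustive search finds these maps in time $2^{\mathrm{polylog}\,\nu}$.

Form $\Gamma:=\lfloor|E|/L\rfloor$ disjoint groups of $L$ edges each. Together they contain at least half of $E$. We write $x=(g,y)$ for the $y$-th edge of group $g$. The evaders are the tuples $i=(i_1,\dots,i_\Gamma)\in[M]^\Gamma$, so

$$
m=M^\Gamma\qquad\text{and}\qquad m^\varepsilon=2^{D\Gamma}.
$$

Informally, if $w_j(i_g)=(y,f)$, then evader $i$ reads the bit $f(a)$, where $a$ is the label of the $U$-endpoint of edge $(g,y)$.

**The tests.** For $x=(g,y)$, $j\in[D]$, $a\in\Sigma$, and $b\in\{0,1\}$, define

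$$
O(x,j,a,b):=\{i:\ \text{there is no }f\in\mathcal F\text{ with }w_j(i_g)=(y,f)\text{ and }f(a)\ne b\}.
$$

If $x$ belongs to no group, let $O(x,j,a,b)$ contain all evaders.

Draw a probe pair $(e,x),(e',x')$ and independent uniform indices $j,j'\in[D]$. The test associated with this outcome has the options

$$
O(x,j,a,b)\cap O(x',j',a',b'),\qquad\text{where }\pi_e(a)=\pi_{e'}(a')\text{ and }b,b'\in\{0,1\}, \tag{4}
$$

together with one empty option. Thus $d\le4|\Sigma|^2+1$.

There are at most $Q:=|E|^4D^2$ outcomes. For an outcome of probability $\mu$, put $\lceil Q\mu\rceil$ copies of its test into $\mathcal T$. Then $\tau\le2Q$, and an event of probability $\mu$ accounts for at least $\mu\tau/2$ tests.

**The graph.** Set

$$
p:=\frac{\varepsilon}{D^2|W|},\qquad\gamma:=\frac{\rho^2}{4D^2},\qquad h:=\Big\lceil\frac{2\log m}{\gamma p^\theta}\Big\rceil,\qquad\ell:=m^\varepsilon\tau^h,\qquad\Lambda:=m\ell+1 .
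$$

The instance consists of $G_h$, this budget $\ell$, and $k=1$.

To bound its size, note that $D=O(\log\log\nu)$ and $\log m=\Theta(|E|D/L)$. Also $1/\gamma=O(D^2)$ and $p^{-\theta}=O(D^2L^{1-\varepsilon})$. Hence

$$
\log m\le h=O\big(|E|D^5L^{-\varepsilon}\big)=O(\nu/\log^2\nu).
$$

Since $\log\tau=O(\log\nu)$, inequality (2) gives $\log n=O(\nu/\log\nu)$. The instance can therefore be written down in time $2^{o(\nu)}$.

Furthermore, $\log m=\Omega(\nu/\log^{C_1}\nu)$. As $n\ge\Lambda>m$, we have $\log\log n\ge\frac12\log\nu$. Together with $\log n\le\nu$, this yields $m\ge n^{1/(\log\log n)^{C_1+1}}$.

**Case 1: Label Cover has answer "yes."** Let $\sigma$ satisfy all edges. For an evader $i$ and each $g\in[\Gamma]$ and $j\in[D]$, write $w_j(i_g)=(y,f)$ and $x=(g,y)$, and record the bit

$$
z_{g,j}:=f\big(\sigma(u(x))\big).
$$

These bits divide the evaders into at most $2^{D\Gamma}=m^\varepsilon$ classes.

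Fix a class and a test. In (4), take $a=\sigma(u(x))$ and $a'=\sigma(u(x'))$. Both project to the label of the common endpoint of $e$ and $e'$ in $V$. Take $b=z_{g,j}$ and $b'=z_{g',j'}$, where $g$ and $g'$ are the groups of $x$ and $x'$. For an edge in no group, take either bit. The resulting option contains the entire class.

Every class therefore has $\varphi_h=1$ and, by Lemma 2.1(i), is stopped by at most $\tau^h$ arcs. The union of these arc sets has size at most $\ell$ and stops all evaders. Thus $\mathrm{OPT}\ge1$.

**Case 2: Label Cover has answer "no."** We verify the hypothesis of Lemma 2.2. Fix $S$ with $|S|\ge m^\varepsilon$, and let $i$ be uniform on $S$. Write $H$ for Shannon entropy. By subadditivity,

$$
\sum_{g\in[\Gamma]}H(i_g)\ge\log|S|\ge D\Gamma .
$$

Each term is at most $\log M=D/\varepsilon$. Hence at least $\varepsilon\Gamma/2$ groups satisfy $H(i_g)\ge D/2$. Call these groups *active*. Define

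$$
W_{g,j}:=\{w\in W:\ \Pr[w_j(i_g)=w]\ge p\}.
$$

We claim that each active group $g$ has an index $j(g)$ with $|W_{g,j(g)}|>\delta|W|$. Otherwise, by Lemma 2.4, the set

$$
\Omega:=\{\omega\in[M]:\ w_j(\omega)\in W_{g,j}\text{ for all }j\}
$$

has fewer than $|W|$ elements. A union bound gives $\Pr[i_g\notin\Omega]\le D|W|p=1/\log M$. Conditioning on whether $i_g\in\Omega$, we obtain

$$
H(i_g)\le1+\log|W|+\Pr[i_g\notin\Omega]\log M\le\log|W|+2<D/2,
$$

which contradicts the activity of $g$.

For an edge $x=(g,y)$ in an active group, let $\mathcal F_x:=\{f:(y,f)\in W_{g,j(g)}\}$. Call $x$ *rich* if $|\mathcal F_x|\ge\delta|\mathcal F|/2$. Every active group has at least $\delta L/2$ rich edges. The total number of rich edges is therefore at least $\varepsilon\delta\Gamma L/4\ge\rho|E|$.

For rich $x$, define

$$
\mathcal L(x):=\{a\in\Sigma:\ f(a)\text{ has the same value for all }f\in\mathcal F_x\}.
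$$

Since $|\mathcal F_x|\le2^{-|\mathcal L(x)|}|\mathcal F|$, we have $|\mathcal L(x)|\le\lambda$. Give all other edges empty lists.

In a probe pair, $x$ and $x'$ are independent and identically distributed given $v$. By Jensen's inequality, both are rich with probability at least $\rho^2$. By Lemma 2.3, their projected lists meet with probability at most $\rho^2/2$. Consequently, the following hold together with probability at least $\rho^2/(2D^2)$, and hence for at least $\gamma\tau$ tests:

(i) the edges $x=(g,y)$ and $x'=(g',y')$ are rich;

(ii) $j=j(g)$ and $j'=j(g')$;

(iii) $\pi_e(\mathcal L(x))\cap\pi_{e'}(\mathcal L(x'))=\emptyset$.

Consider an option (4) of such a test. By (iii), either $a\notin\mathcal L(x)$ or $a'\notin\mathcal L(x')$; by symmetry, assume the former. Some $f\in\mathcal F_x$ then has $f(a)\ne b$. At least $p|S|$ members $i$ of $S$ satisfy $w_j(i_g)=(y,f)$, and the option omits all of them. Thus the test $p$-splits $S$. Since $p^\varepsilon\le1/2$ for large $\nu$, Lemma 2.2 applies.

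Now suppose that $K$ policies of at most $\beta\ell$ arcs have positive value, where $K\beta\le m^{1-4\varepsilon}$. Each policy has fewer than $\Lambda$ arcs, and one of them stops a set $S$ of at least $m/K$ evaders. Lemmas 2.1(ii) and 2.2 give

$$
\beta m^\varepsilon=\frac{\beta\ell}{\tau^h}\ge\varphi_h(S)\ge\Big(\frac{m^{1-\varepsilon}}K\Big)^{1-\varepsilon}\ge\frac{m^{1-2\varepsilon}}K .
$$

Hence $K\beta\ge m^{1-3\varepsilon}$, a contradiction.

The output of a weak algorithm with $K\beta\le m^{1-4\varepsilon}$ therefore has positive value exactly when the formula is satisfiable. This value is found by shortest path computations. If the algorithm ran in polynomial time, we could decide 3SAT in time $2^{o(\nu)}$. □

Taking $\varepsilon=1/2$ gives a bound in terms of the graph alone.

**Corollary 2.1.** *Assume ETH. For some constant $C$, $\mathrm{AVA}_{k,\ell}$ on series-parallel graphs has no polynomial-time weak $(K,\beta)$-algorithm with $K\beta\le n^{1/(\log\log n)^C}$, even if $k=1$.*

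Theorem 2.1 also applies to *two-stage shortest path*. Here one buys an arc set $X$ at known nonnegative prices. One of $m$ second-stage price vectors is then revealed, and one buys further arcs so that the purchased set *contains* an $s$-$t$ path. The objective is the worst-case or the expected total price. This is the version with feasible set $\overline{\mathcal X}$ in [10].

An $m$-approximation is immediate. Solve the problem for each scenario alone, by a shortest path computation that uses the cheaper price of each arc. (For the expected objective, first multiply the second-stage prices by the scenario's probability.) Each of these $m$ optima is at most the true optimum, so the union of their first-stage sets is within a factor $m$.

**Corollary 2.2.** *Assume ETH. For either objective and every $\varepsilon>0$, this problem has no polynomial-time $m^{1-\varepsilon}$-approximation on series-parallel graphs.*

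*Proof.* Take an instance $G$ from Theorem 2.1. Exchange series and parallel compositions in its construction to obtain a graph $G^*$ with the same arcs. By induction on the construction, an arc set meets every $s$-$t$ path of $G$ if and only if it contains an $s$-$t$ path of $G^*$.

Give each arc first-stage price $1$. In scenario $i$, give arc $a$ price $0$ if $c_a^{(i)}=1$, and price $m^2\ell$ otherwise. Let the scenarios be equally likely. Parallel arcs can be avoided by subdividing them with arcs that are free in both stages.

A set $X$ can be completed for free in scenario $i$ exactly when it stops evader $i$ in $G$. If $\mathrm{OPT}>0$, the two-stage optimum is thus at most $\ell$. Any second-stage payment contributes at least $m\ell$ to either objective. An $m^{1-\varepsilon}$-approximate solution therefore stops all evaders with at most $m^{1-\varepsilon}\ell$ arcs, contrary to Theorem 2.1. □

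### 2.3 Shallow graphs

For $k=1$, the nesting in the preceding reduction cannot be dropped, as Theorem 3.1 will show. For larger $k$, one round of tests already forces a budget factor proportional to $k$. To prove this, we replace the Boolean functions of Section 2.2 by a standard family of almost pairwise independent hash functions.

**Lemma 2.5.** *Let $k\ge2$ be a power of two, and let $\delta\in(0,1)$. There is an explicit indexed family $\mathcal F$ of $\mathrm{poly}(k,1/\delta,\log|\Sigma|)$ functions $\Sigma\to[k]$ with the following property. If $\mathcal F'\subseteq\mathcal F$ and $|\mathcal F'|\ge\delta|\mathcal F|$, then at most $2k/\delta$ labels $a$ satisfy*

$$
\max_{b\in[k]}\ \Pr_{f\in\mathcal F'}[f(a)=b]\ge2/k . \tag{5}
$$

*Proof.* Let $q$ be the least power of two with $q\ge2k(1+\log|\Sigma|)/\delta$. Represent the labels by distinct polynomials $P_a$ over $\mathbb F_q$ of degree at most $\log|\Sigma|$. Fix a map $\psi:\mathbb F_q\to[k]$ whose fibers have equal size. The family consists of the functions

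$$
f_{x,y,z}(a):=\psi\big(yP_a(x)+z\big),\qquad(x,y,z)\in\mathbb F_q^3 .
$$

Given $x$, each value $f(a)$ is uniform, and $f(a)$ and $f(a')$ are independent unless $P_a(x)=P_{a'}(x)$. For $a\ne a'$, the latter event has probability at most $\delta/(2k)$. The indicators of $f(a)=b$ and $f(a')=b'$ thus have covariance at most $\delta/(2k^2)$.

Let distinct labels $a_1,\dots,a_r$ satisfy (5), with maximizers $b_1,\dots,b_r$. Put $\Xi(f):=\sum_{j}\big(\mathbf 1[f(a_j)=b_j]-1/k\big)$. The mean of $\Xi$ over $\mathcal F'$ is at least $r/k$. Therefore

$$
\frac{\delta r^2}{k^2}\le\mathbb E_{f\in\mathcal F}\,\Xi(f)^2\le\frac rk+\frac{\delta r^2}{2k^2},
$$

which gives $r\le2k/\delta$. □

**Theorem 2.2.** *Assume ETH. For every integer $C\ge1$, $\mathrm{AVA}_{k,\ell}$ on shallow graphs has no polynomial-time weak $(k^C,k/4)$-algorithm. This holds even if all costs are $0$ or $1$ and $k\ge\max\{4,m^{\zeta}\}$ for a constant $\zeta=\zeta(C)>0$.*

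*Proof.* Let $k\ge4$ be a power of two, to be fixed below, and put

$$
\delta:=\frac1{2k^C},\qquad\lambda:=\frac{2k}\delta,\qquad r:=\frac{32k}\delta,\qquad\eta:=\frac1{4r^3\lambda^2}.
$$

Apply (LC2) with this $\eta$, and take $\mathcal F$ from Lemma 2.5. The evaders are the pairs $(u,f)\in U\times\mathcal F$.

There is one test for each choice of vertices $v_1,\dots,v_r\in V$ and edges $e_{g,j}$ at $v_g$, where $g,j\in[r]$. By biregularity, a uniform test has independent uniform vertices and, given these, independent uniform edges.

An option of this test is specified by a value $b\in[k]$ and labels $a_{g,j}$ such that, for each $g$, the label $\pi_{e_{g,j}}(a_{g,j})$ does not depend on $j$. The option is

$$
\{(u,f):\ f(a_{g,j})=b\text{ for all }g,j\text{ with }u(e_{g,j})=u\}.
$$

We add one empty option to each test. The instance is $G_1$, with $\ell:=\tau$ and $\Lambda:=k\ell$.

The quantities $r$, $1/\eta$, $\log|\Sigma|$, and $|\mathcal F|$ are all $k^{O(1)}$, with exponents depending on $C$. Moreover, $\tau\le|E|^{r^2}$ and $d\le k|\Sigma|^{r^2}+1$. Let $k$ be the largest power of two not exceeding $\nu^{3\zeta}$, for a sufficiently small $\zeta=\zeta(C)>0$. Then $m\le\nu^2$, so $k\ge m^\zeta$. By (2), the construction takes time $2^{O(\sqrt\nu)}$.

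**Case 1: Label Cover has answer "yes."** Let $\sigma$ satisfy all edges. The $k$ classes $\{(u,f):f(\sigma(u))=b\}$, for $b\in[k]$, partition the evaders. In every test, class $b$ lies in the option given by $b$ and the labels $a_{g,j}=\sigma(u(e_{g,j}))$. By Lemma 2.1(i), each class is stopped by at most $\ell$ arcs. Thus $\mathrm{OPT}\ge1$.

**Case 2: Label Cover has answer "no."** Suppose that $k^C$ policies of at most $k\ell/4$ arcs have positive value. One of them stops a set $S$ with $|S|\ge2\delta m$.

Let $S_u:=\{f:(u,f)\in S\}$, and call $u$ *rich* if $|S_u|\ge\delta|\mathcal F|$. At least a fraction $\delta$ of $U$ is rich. For rich $u$, let $\mathcal L(u)$ consist of the labels satisfying (5) with $\mathcal F'=S_u$. Give the other vertices empty lists. All lists have size at most $\lambda$.

Call $v\in V$ *good* if at least a fraction $\delta/2$ of its edges have rich endpoints. By biregularity, at least a fraction $\delta/2$ of $V$ is good. For a uniform test, we have the following bounds.

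- The probability that no $v_g$ is good is at most $\exp(-\delta r/2)=\exp(-16k)$.
- Given the vertices, the number of chosen edges with rich endpoints at the first good $v_g$ is binomial with mean at least $16k$. By the Chernoff bound, it is less than $k$ with probability at most $\exp(-2k)$.
- By Lemma 2.3, with edge $x$ given the list $\mathcal L(u(x))$, the probability that the projected lists of $e_{g,j}$ and $e_{g,j'}$ meet for some $g$ and $j\ne j'$ is at most $r^3\lambda^2\eta=1/4$.

Hence at least half of the tests have an index $g$ and $k$ indices $j$ such that the vertices $u(e_{g,j})$ are rich and their projected lists are pairwise disjoint.

Suppose that at most $k/2$ options of such a test cover $S$. For each of these $k$ indices $j$, with $u=u(e_{g,j})$, one of the options contains at least a fraction $2/k$ of $\{u\}\times S_u$. Its label $a_{g,j}$ then belongs to $\mathcal L(u)$. Two of the indices must share an option. Their projected lists then meet, which is impossible.

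In at least half of the tests, every partition of $S$ therefore has more than $k/2$ nonempty parts. Thus $\varphi_1(S)>k/4$. By Lemma 2.1(ii), no policy of at most $k\ell/4$ arcs stops $S$, a contradiction.

A polynomial-time weak $(k^C,k/4)$-algorithm would thus decide 3SAT in time $2^{O(\sqrt\nu)}$. □

## 3 Polynomial-time algorithms with additional resources

We first record the elementary counterpart of Theorem 2.1.

**Proposition 3.1.** *For every $K\in[m]$, $\mathrm{AVA}_{k,\ell}$ on series-parallel graphs has a polynomial-time exact $(K,\lceil m/K\rceil)$-algorithm.*

*Proof.* Fix an evader $i$. For a subgraph $H$ in the decomposition tree of $G$, let $F_H(b)$ be the largest distance across $H$ obtainable by removing at most $b\le\ell$ arcs. For a single arc $a$, this is $c_a^{(i)}$ if $b=0$ and $\infty$ otherwise. For series and parallel compositions of $H_1$ and $H_2$, respectively, it is

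$$
\max_{b_1+b_2=b}\big(F_{H_1}(b_1)+F_{H_2}(b_2)\big)\qquad\text{and}\qquad\max_{b_1+b_2=b}\min\{F_{H_1}(b_1),F_{H_2}(b_2)\}.
$$

This yields an optimal policy for evader $i$, under which that evader's distance is at least $\mathrm{OPT}$. Divide the evaders into $K$ groups of size at most $\lceil m/K\rceil$, and return the union of the policies in each group. Removing more arcs never decreases a distance. □

For the rest of this section, $G$ is shallow. An extension-parallel graph is a parallel composition of pieces, each having an arc that lies on all paths through the piece. Removing this arc is at least as effective as any other removal in the piece; compare the blocker arcs of [19]. We may therefore replace each piece by one arc, whose cost for evader $i$ is that evader's distance across the piece.

Each chain $P$ is now a series composition of *bundles* $B$ of parallel arcs. Define

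$$
Y_{i,B}(X):=\min\{c_a^{(i)}:a\in B\setminus X\},
$$

with value $\infty$ if $B\subseteq X$. Fix an integer target $\alpha$. Say that $X$ *settles* $i$ in $P$ if $\sum_{B\in P}Y_{i,B}(X)\ge\alpha$. We seek one small set that settles every evader in every chain.

**Relation to knapsack-cover inequalities.** We adapt the method of Carr, Fleischer, Leung, and Phillips [7]. For $x\in[0,1]^A$ and $z\ge0$, let

$$
y_{i,B}(x,z):=\min\{x_a:a\in B,\ c_a^{(i)}<z\},
$$

with value $1$ if the set is empty. Take an evader $i$, a chain $P$, and numbers $z_B\in\{c_a^{(i)}:a\in B\}$ such that $\Delta:=\alpha-\sum_{B\in P}z_B>0$. Consider the inequality

$$
\sum_{B\in P}\int_{z_B}^{z_B+\Delta}y_{i,B}(x,z)\,dz\ \ge\ \Delta . \tag{6}
$$

If $x$ is the incidence vector of $X$, the left side equals $\sum_B\min\{\Delta,(Y_{i,B}(X)-z_B)^+\}$. Thus (6) holds whenever $X$ settles $i$ in $P$.

Given $x$, put $X_0:=\{a:x_a\ge1/4\}$. Call $x\in[0,1]^A$ *acceptable* if $\sum_ax_a\le k\ell$ and (6) holds with $z_B=Y_{i,B}(X_0)$ whenever $X_0$ does not settle $i$ in $P$.

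To round an acceptable vector, choose a prime $q$ with $n\le q\le2n$, and give the bundles distinct numbers $r_B\in\{0,\dots,q-1\}$. Draw $\xi$ and $\xi'$ uniformly and independently from the same set. The residues $\xi_B:=(\xi+r_B\xi')\bmod q$ are uniform and pairwise independent. For each chain, define

$$
R_P:=\bigcup_{B\in P}\{a\in B:\ \xi_B<4qx_a\}. \tag{7}
$$

There are only $q^2$ outcomes, so we can enumerate them.

---

**Algorithm 1** Interdiction on a shallow graph with target $\alpha$

1. Find an acceptable $x$, or report that $\alpha>\mathrm{OPT}$ and stop.
2. $X\leftarrow\emptyset$.
3. **for** each chain $P$ **do**
4. &emsp; $I\leftarrow[m]$.
5. &emsp; **while** $I\ne\emptyset$ **do**
6. &emsp;&emsp; Choose an outcome $R$ of (7) with $|R|\le8\,\mathbb E|R_P|$ that settles at least $|I|/3$ members of $I$ in $P$.
7. &emsp;&emsp; Add $R$ to $X$, and delete these evaders from $I$.
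8. **return** $X$.

---

The next two lemmas justify Steps 1 and 6.

**Lemma 3.1.** *Step 1 can be performed in polynomial time.*

*Proof.* Let $\mathcal Q$ consist of the vectors in $[0,1]^A$ that satisfy $\sum_ax_a\le k\ell$ and all inequalities (6). The left side of (6) is a minimum of finitely many affine functions whose coefficients are integers of polynomial length. A function attaining this minimum at a given $x$ is easily computed. In particular, $\mathcal Q$ is a polytope. If $\alpha\le\mathrm{OPT}$, it contains the incidence vector of the union of $k$ optimal policies.

Run the ellipsoid method [11] on $\mathcal Q$, and test each query point for acceptability. A failed test supplies a violated linear inequality that is valid for $\mathcal Q$. In polynomial time, we either encounter an acceptable point or establish that $\mathcal Q$ is empty. □

**Lemma 3.2.** *If $x$ is acceptable, then $R_P$ settles any given evader $i$ in $P$ with probability at least $5/9$.*

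*Proof.* The set $R_P$ always contains the arcs of $X_0$ in $P$. We may therefore assume that $X_0$ does not settle $i$ in $P$. Let $z_B:=Y_{i,B}(X_0)$ and $\Delta:=\alpha-\sum_Bz_B>0$.

For $z>z_B$, some arc of $B\setminus X_0$ has cost less than $z$, so $y_{i,B}(x,z)<1/4$. Also, $Y_{i,B}(R_P)\ge z$ holds exactly when $\xi_B<4q\,y_{i,B}(x,z)$. This event consequently has probability at least $4y_{i,B}(x,z)$.

The variables $V_B:=\min\{\Delta,Y_{i,B}(R_P)-z_B\}$ are pairwise independent and lie in $[0,\Delta]$. Integrating the preceding bound and applying (6) gives $\mu:=\mathbb E\sum_BV_B\ge4\Delta$. The variance of the sum is at most $\Delta\mu$. By Chebyshev's inequality,

$$
\Pr\Big[\sum_BV_B<\Delta\Big]\le\frac{\Delta\mu}{(\mu-\Delta)^2}\le\frac49 .
$$

Whenever $\sum_BV_B\ge\Delta$, the evader is settled. □

**Theorem 3.1.** *On shallow graphs, $\mathrm{AVA}_{k,\ell}$ has a polynomial-time exact $\big(1,\,40k(1+2\log m)\big)$-algorithm.*

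*Proof.* Consider Step 6. By Markov's inequality, $|R_P|>8\,\mathbb E|R_P|$ has probability at most $1/8$. By Lemma 3.2 and Markov's inequality, more than two thirds of $I$ remain unsettled with probability at most $2/3$. The required outcome thus exists, and enumeration finds it.

Each chain takes at most $1+2\log m$ iterations. An arc $a$ belongs to the set (7) of its chain with probability at most $4x_a+1/q$. Therefore

$$
\sum_P\mathbb E|R_P|\le4k\ell+1\le5k\ell .
$$

The returned set has at most $40k\ell(1+2\log m)$ arcs. It settles every evader in every chain, so its value is at least $\alpha$.

Finally, $\mathrm{OPT}$ is an integer between $0$ and $n\max_{i,a}c_a^{(i)}$. Use binary search, maintaining one target for which a set has been found and one target known to exceed $\mathrm{OPT}$. When the two are consecutive, the former is at least $\mathrm{OPT}$. □

## 4 Conclusion

Under ETH, the resource augmentation $K\beta$ needed for $\mathrm{AVA}_{k,\ell}$ on series-parallel graphs is $m$, up to a factor $m^\varepsilon$. Thus, when $\ell$ is part of the input, neither an extension of the greedy algorithm of [19] nor any other polynomial-time method is substantially better in the worst case than treating the evaders separately. On shallow graphs, merging the contingency plans into one robust policy is optimal, under ETH, up to a factor $O(\log m)$ in the budget.

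Three questions remain open. The first is whether Theorem 2.1 follows from $\mathrm P\ne\mathrm{NP}$ alone. The second is whether the factor in Corollary 2.1 can be raised to a fixed power of $n$. The third is whether Theorem 2.2 already holds on extension-parallel graphs.
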